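\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\Hs}{\mathcal H}\newcommand{\Tr}{\mathcal T}
\newcommand{\ii}{\mathrm i}\newcommand{\dv}{\operatorname{div}}
\newcommand{\la}{\langle}\newcommand{\ra}{\rangle}

\title{Minimax and generic rates for learning the drift of a stochastic differential equation from sparse and noisy data}
\author{Claude}
\date{Autonomous unpublished manuscript}

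\begin{document}
\maketitle

\begin{abstract}
We determine how fast the drift of a stochastic differential equation can be learned from $n$ observations separated by a fixed gap $h$ and corrupted by Gaussian noise of fixed variance $\tau^2$. The drift is periodic and lies in the reproducing kernel Hilbert space (RKHS) of a Gaussian kernel of bandwidth $\ell$. The dimension, the gap and the noise level are arbitrary, and the process need not be reversible. We prove that the minimax rate over a ball of the RKHS is $n^{-\theta/2+o(1)}$, where $\theta=\ell^2/(\ell^2+2p)$ and $p=\tau^2\sqrt{h/(h+4\tau^2)}$ is the steady-state error variance of the Kalman smoother for Brownian motion. The RKHS-penalized maximum likelihood estimator attains this rate. We then show that the worst case is exceptional: for almost every drift, the same estimator converges at the nearly parametric rate $n^{-1/2+o(1)}$, whatever the gap and the noise level.
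\end{abstract}

\section{Introduction.}
A stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
X(t)=x_0+\int_0^t b(X(s))\,ds+W(t),\qquad x_0\in\R^d,
\end{equation}
encodes the mechanism of a noisy dynamical system in its drift $b$. In many experiments this function is unknown, and the path is seen only at separated times and with measurement error. Each limitation turns the estimation of $b$ into an inverse problem.

Without measurement error, minimax rates at a fixed sampling gap were found for scalar diffusions by Gobet, Hoffmann and Rei\ss\ \cite{GHR}; see \cite{NS} for Bayesian methods. Nickl \cite{Nickl} treated reversible diffusions in divergence form in several dimensions. Giordano and Wang \cite{GW} developed likelihood algorithms for that model and named observational noise as a direction for further work. For noisy observations of a scalar diffusion with a gap tending to zero, see \cite{Schm}.

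When the gap and the noise are both fixed, the data form a hidden Markov model. Gassiat, Le Corff and Leh\'ericy \cite{GLL} proved consistency of nonparametric maximum likelihood for the hidden transition kernel, even for unknown noise, and pointed out the difficulty of obtaining rates. Lacour \cite{Lac} obtained rates for the transition density by deconvolving the law of two consecutive observations. With Gaussian noise, her bounds are polynomial only if the Fourier transform of the hidden law has at least Gaussian decay. That property is not inherited from the drift: for $b(x)=\cos x$, the Fourier coefficients of the invariant density are of order $1/|k|!$.

Ganguly, Mitra and Zhou \cite{GMZ25}, extending their work on dense data \cite{GMZ23}, proposed to estimate $b$ by maximizing the likelihood of the sparse and noisy record with an RKHS penalty. They constructed an EM algorithm for this purpose, studied its limit points, and obtained accurate reconstructions with Gaussian kernels. Their theory concerns a fixed data set. It leaves open whether the estimator approaches the true drift, how fast it does so, and how the gap and the noise affect the answer.

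In this paper we answer these questions for periodic drifts. Let $h$ be the gap, $\tau^2$ the largest eigenvalue of the noise covariance and $\ell$ the bandwidth of the kernel, and put
\begin{equation}\label{eq:theta}
p=\tau^2\sqrt{\frac{h}{h+4\tau^2}},\qquad \theta=\frac{\ell^2}{\ell^2+2p}.
\end{equation}
Theorem \ref{th:minimax} shows that the minimax $L^2$ error over any ball of the RKHS is $n^{-\theta/2+o(1)}$, and that the penalized maximum likelihood estimator attains it. Ordinary deconvolution of a density with the same Fourier decay gives the exponent \eqref{eq:theta} with $\tau^2$ in place of $p$ \cite[Corollary 1]{Lac}. Since $p<\tau^2$, the dynamics always improves on that exponent. Theorem \ref{th:generic} shows that for almost every drift the error of the same estimator is $n^{-1/2+o(1)}$. For a typical nonlinear system, therefore, sparsity and noise cost no power of $n$. To our knowledge these are the first nonparametric rates for the drift with a fixed gap and fixed Gaussian noise, even for $d=1$.

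Both upper bounds rest on stability estimates for the map from $b$ to the law of the observations. Low frequencies of $b$ are read from the positive eigenfunctions of exponentially tilted generators; identification through eigenfunctions goes back to \cite{HST,GHR}. High frequencies are reached by pairing functionals of the past with functionals of the future, as in spectral methods for finite hidden Markov models \cite{HKZ}. We build these functionals by cancelling low modes and letting high modes dissipate, a device familiar from control theory \cite{LR}, and their cost obeys the Riccati equation of the Kalman filter.

For the generic rate, the harmonics of the true drift shift high frequencies into the observable band, much as in nonlinear structured illumination microscopy \cite{Gus}. To prove this, we show that one poorly observed direction would generate many. That would contradict a lower bound on a determinant, which we obtain by a subharmonicity argument in the spirit of Herman \cite{Her}.

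Our results concern the exact SDE rather than its Euler scheme. We take the diffusion coefficient to be a known scalar and observe all coordinates. We study the global optimizer of the penalized likelihood and do not claim that an EM sequence finds it.

\medskip\noindent
{\em Layout:} Section \ref{sec:frame} describes the model. Section \ref{sec:est} defines the estimator and reduces its analysis to stability estimates, which are proved in Sections \ref{sec:low} and \ref{sec:high}. The minimax rate is established in Section \ref{sec:minimax} and the generic rate in Section \ref{sec:generic}. The Appendix contains two auxiliary lemmas.

\medskip\noindent
{\em Notations:} The torus $\mathbb T^d=\R^d/2\pi\Z^d$ carries normalized Lebesgue measure. The $L^2$ norm and the operator norm are both written $\|\cdot\|$, and $\la f,g\ra=\int fg$ is bilinear. We write $e_k(x)=e^{\ii k\cdot x}$ and $f[k]=\la f,e_{-k}\ra$. The span of $\{e_k:|k|\le A\}$ is $\Tr_A$, and $\Pi_A$ is the orthogonal projection onto it. The standard basis of $\R^d$ is $\mathsf u_1,\dots,\mathsf u_d$. Positive constants $c,C$ may change from line to line and depend only on parameters that are held fixed.

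\section{Mathematical Framework}\label{sec:frame}
Let $\kappa(x,y)=\sum_{k\in\Z^d}e^{-\ell^2|k|^2/2}e_k(x-y)I_d$. Up to a constant, this is the periodization of $\exp(-|x-y|^2/2\ell^2)I_d$. Its RKHS $\Hs$ consists of the periodic vector fields $b:\R^d\to\R^d$ with
\[
\|b\|_\Hs^2=\sum_k e^{\ell^2|k|^2/2}|b[k]|^2<\infty .
\]
The closed ball $B_M$ of radius $M$ is convex and is compact in every $C^r$. The latent process is the $\R^d$-valued solution of \eqref{eq:sde} with $b\in\Hs$. A scalar diffusion coefficient $\sigma$ is covered by a time change, which replaces $h$ by $\sigma^2h$. The process $X\bmod 2\pi$ has a smooth positive invariant density $\mu=\mu_b$, and it satisfies Doeblin's condition uniformly over $B_M$.

\medskip\noindent
{\em Observation Model:} We observe
\[
Y_i=X(ih)+\varepsilon_i\in\R^d,\qquad i=1,\dots,n,
\]
where the $\varepsilon_i$ are i.i.d.\ $\mathrm N_d(0,\Sigma)$ and independent of $X$. The point $x_0$, the gap $h>0$ and the positive definite matrix $\Sigma$ are known and fixed, and $\tau^2=\|\Sigma\|$.

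Let $F=(h+\sqrt{h^2+4h\tau^2})/2$. This is the steady-state prediction variance of the Kalman filter for a scalar Brownian motion observed in this way. Direct computation gives the Riccati equation $F=h+F\tau^2/(F+\tau^2)$ and the two-filter smoothing formula $1/p=2/F+1/\tau^2$. We use them in the variational forms
\begin{align}
Fx^2&=\min_y\,\{hx^2+\tau^2(x-y)^2+Fy^2\},\label{eq:ric}\\
p&=\min_{x,y}\,\{Fx^2+Fy^2+\tau^2(1-x-y)^2\}.\label{eq:two}
\end{align}
The first minimum is attained at $y=\tau^2x/(F+\tau^2)$, and the second at $x=y=p/F<1/2$.

\section{Estimation procedure}\label{sec:est}
Let $f_Y(\cdot|b)$ be the density of $\mathbf Y=(Y_1,\dots,Y_n)$. Following \cite{GMZ25}, we take a measurable minimizer
\begin{equation}\label{eq:pml}
\hat b_n\in\mathop{\rm argmin}_{b\in\Hs}\big\{-\ln f_Y(\mathbf Y|b)+\lambda_n\|b\|_\Hs^2\big\},
\qquad (\ln n)^{d+1}\le\lambda_n=n^{o(1)}.
\end{equation}
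A minimizer exists because the likelihood is bounded and is continuous in the uniform norm of $b$, and the balls are compact in that norm. The choice of $\lambda_n$ requires no knowledge of $\|b\|_\Hs$.

\begin{definition}
Start $X\bmod 2\pi$ from its invariant law and include an observation $Y_0$ at time $0$. Let $d_m(b,b')$ be the total variation distance between the laws of
$(Y_0\bmod 2\pi,\,Y_1-Y_0,\dots,Y_m-Y_{m-1})$
under $b$ and $b'$. Two drifts are {\em $\delta$-close} if $d_m(b,b')\le\delta$ for all $m\le\ln(1/\delta)$.
\end{definition}

The first step is a testing argument of the usual kind (cf.\ \cite{GV}).

\begin{proposition}\label{prop:mle}
Let $M\ge1$ and $\delta_n=(\lambda_n/n)^{1/2}\ln^2n$. Uniformly over $b_0\in B_M$, with $\PP_{b_0}$-probability $1-O(n^{-2})$, the estimator $\hat b_n$ lies in $B_{2M}$ and is $\delta_n$-close to $b_0$.
\end{proposition}

\begin{proof}
For $r\ge1$, any subset of $B_r$ can be split into at most $\exp(C(\ln nr)^{d/2+1})$ cells, within each of which $|(b-b')[k]|\le n^{-1}(1+|k|)^{-d-1}$ for all $k$. Indeed, the condition is automatic when $|k|^2>C\ln nr$. Fix a point $b_c$ of a cell. By Girsanov's theorem, the path-space density of any $b$ in the cell with respect to $b_c$ is at most
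\[
Z=\exp\Big(n^{-1}\sum_k(1+|k|)^{-d-1}\Big|\int_0^{nh}e_k(X)\,dW\Big|\Big).
\]
The martingales here have quadratic variation $O(n)$, so Jensen's inequality gives $\EE_{b_c}Z^2\le C$. Throughout the cell, $f_Y(y|b)\le f_Y(y|b_c)\EE_{b_c}[Z|\mathbf Y=y]$. The Markov and Cauchy--Schwarz inequalities therefore give, for every Borel set $E$ and $x\in\R$,
\begin{equation}\label{eq:cell}
\PP_{b_0}\Big(\mathbf Y\in E,\ \sup_{b\in\text{cell}}\frac{f_Y(\mathbf Y|b)}{f_Y(\mathbf Y|b_0)}\ge e^x\Big)\le Ce^{-x}\,\PP_{b_c}(\mathbf Y\in E)^{1/2}.
\end{equation}
If $r<\|\hat b_n\|_\Hs\le2r$ with $r\ge2M$, the likelihood ratio at $\hat b_n$ is at least $e^{\lambda_nr^2/2}$. Summing \eqref{eq:cell} over the cells and over $r=2M,4M,\dots$ gives $\PP_{b_0}(\hat b_n\notin B_{2M})\le Ce^{-c\lambda_n}$.

Now let $m=\lfloor\ln n\rfloor$ and split $\{b\in B_{2M}:d_m(b,b_0)>\delta_n\}$ into cells. For each $b_c$, some event concerning $m+1$ consecutive observations has stationary probabilities under $b_c$ and $b_0$ that differ by more than $\delta_n$. Divide the record into blocks of length $\lceil\ln^2n\rceil$ and count how often this event occurs at the end of a block. By Doeblin's condition, its conditional probability given the earlier blocks is within $Ce^{-c\ln^2n}$ of the stationary one. Azuma's inequality then gives a test of $b_0$ against $b_c$ with both errors at most $e^{-c\lambda_n\ln^2n}$.

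The likelihood ratio at $\hat b_n$ is at least $e^{-\lambda_nM^2}$. Apply \eqref{eq:cell} with $x=-\lambda_nM^2$ and with $E$ the acceptance region, add the error of the first kind, and sum over the cells. The total is $O(n^{-2})$.
\end{proof}

\subsection*{Theoretical Analysis}
It remains to bound the distance between two $\delta$-close drifts. From now on $b,b'\in B_M$ and $v=b'-b$. A prime marks an object defined with $b'$ in place of $b$.

\subsection{Low frequencies}\label{sec:low}
For $\xi\in\R^d$, the tilted generator and its transpose act on periodic functions by
\[
L_\xi f=\tfrac12(\nabla+\xi)^2f+b\cdot(\nabla+\xi)f,\qquad
L_\xi^\dagger f=\tfrac12(\nabla-\xi)^2f-(\nabla-\xi)\cdot(bf).
\]
Thus $e^{tL_\xi}f(x)=\EE_x[e^{\xi\cdot(X(t)-x)}f(X(t))]$. This semigroup is compact and positivity improving. By the Krein--Rutman theorem, $L_\xi^\dagger$ has a simple, strictly dominant eigenvalue $\Lambda_\xi$ with a smooth positive eigenfunction $\psi_\xi$. We normalize it by $\int\psi_\xi=1$, so that $\psi_0=\mu$.

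\begin{lemma}\label{lem:coer}
There is $R\ge\sqrt d$, depending only on $M,d,\ell$, such that
\[
\|v\|\le C\sum_{\xi\in\{0,R\mathsf u_1,\dots,R\mathsf u_d\}}\|(\nabla-\xi)\cdot(\psi_\xi v)\|.
\]
For $|\xi|\le R$ and $b\in B_M$, the functions $\psi_\xi$ and $1/\psi_\xi$ are uniformly bounded in every $C^r$.
\end{lemma}

\begin{proof}
The function $\varphi=\ln\psi_\xi$ solves
$\frac12\Delta\varphi+\frac12|\nabla\varphi-\xi|^2-b\cdot(\nabla\varphi-\xi)-\dv b=\Lambda_\xi$.
Choose $(i,x)$ minimizing $\partial_i^2\varphi(x)$, and put $S=|\nabla\partial_i\varphi(x)|$. All pure second derivatives of $\varphi$ are at least $-S$, so periodicity gives $\|\nabla\varphi\|_\infty\le CS$. Apply $\partial_i^2$ to the equation and evaluate at $x$, where $\nabla\partial_i^2\varphi=0$ and $\Delta\partial_i^2\varphi\ge0$. This yields $S^2\le C(S+|\xi|+1)$. Hence $\|\nabla\varphi\|_\infty\le C(1+|\xi|)^{1/2}$, with $C$ independent of $\xi$. The last assertion follows by elliptic regularity. Finally,
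\[
\psi_\xi^{-1}(\nabla-\xi)\cdot(\psi_\xi v)=\dv v+(\nabla\varphi-\xi)\cdot v .
\]
The difference between this expression at $\xi=0$ and at $\xi=R\mathsf u_i$ is $Rv_i+O(\sqrt R\,|v|)$. Take $R$ large.
\end{proof}

By compactness and analytic perturbation theory \cite[Chapter VII]{Kato}, there is a neighbourhood $\mathcal U$ of $B_M$ in $C^1(\mathbb T^d;\CC^d)$, of fixed radius, with the following properties. Uniformly over $|\xi|\le R$, the eigenvalue $\Lambda_\xi$ and the eigenfunction $\psi_\xi\in L^2$ are bounded holomorphic functions of $b\in\mathcal U$, and
\begin{equation}\label{eq:gap}
\psi^{(m)}:=e^{mhL_\xi^\dagger}\mu=e^{mh\Lambda_\xi}\big(a_\xi\psi_\xi+O(e^{-cm})\big),\qquad |a_\xi|\ge c.
\end{equation}

\begin{lemma}\label{lem:low}
There is $A_0$ such that, if $b,b'$ are $\delta$-close, $|\xi|\le R$ and $A_0\le A\le\frac12\sqrt{\ln(1/\delta)}$, then
\begin{equation}\label{eq:low}
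\|\Pi_A(\nabla-\xi)\cdot(\psi_\xi v)\|\le\delta e^{CA\sqrt{\ln(1/\delta)}}+Ce^{-cA^2}\|v\|_{C^1}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\mathcal E$ for any quantity bounded as in \eqref{eq:low}. Powers of $A$ can be absorbed in $\mathcal E$. Let $m$ be $\lceil A^2\rceil$ or $\lceil A^2\rceil+1$, and let $|j|\le2A$. The stationary mean of $e^{\xi\cdot(Y_m-Y_0)}e_{-j}(Y_m)$ equals $\psi^{(m)}[j]$ times a factor that does not depend on $b$ and has modulus at least $e^{-\tau^2|j|^2/2}$. The $L^q$ norm of this random variable is at most $e^{Cqm}$. H\"older's inequality with $q=(\ln(1/\delta)/m)^{1/2}$ gives
\[
|\psi^{(m)}[j]-\psi'^{(m)}[j]|\le C\delta^{1-1/q}e^{Cqm+CA^2}\le\delta e^{CA\sqrt{\ln(1/\delta)}}.
\]
Also $|\psi^{(m)}[j]|\le\psi^{(m)}[0]$ and $|\ln\psi^{(m)}[0]|\le Cm$. By \eqref{eq:gap}, the remainders
\[
\psi^{(m)}/\psi^{(m)}[0]-\psi_\xi\qquad\text{and}\qquad\psi^{(m+1)}[0]/\psi^{(m)}[0]-e^{h\Lambda_\xi}
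\]
are holomorphic and $O(e^{-cm})$ on $\mathcal U$. By Cauchy's estimate, they change by at most $Ce^{-cm}\|v\|_{C^1}$ between $b$ and $b'$. Therefore
\[
|\Lambda_\xi-\Lambda_\xi'|+\|\Pi_{2A}(\psi_\xi-\psi_\xi')\|\le\mathcal E .
\]
Cauchy's estimate also gives $\|\psi_\xi-\psi'_\xi\|\le C\|v\|_{C^1}$. The two eigenvalue equations imply
\[
-\la(\nabla-\xi)\cdot(\psi_\xi v),e_j\ra
=\la\psi_\xi-\psi'_\xi,(L'_\xi-\Lambda'_\xi)e_j\ra+(\Lambda'_\xi-\Lambda_\xi)\la\psi_\xi,e_j\ra .
\]
For $|j|\le A$, the function $(L'_\xi-\Lambda'_\xi)e_j$ has norm $O(A^2)$. Its component outside $\Tr_{2A}$ has norm $O(e^{-cA^2})$, because $b'\in B_M$. The right side is thus bounded by $\mathcal E$.
\end{proof}

\subsection{High frequencies}\label{sec:high}
Suppose $v\ne0$. Let $k$ maximize $(1+|k|)^{d+3}|v[k]|$, and put $N=|k|$ and $\omega=|v[k]|$. Then
\begin{equation}\label{eq:peak}
|v[k+j]|\le\omega(1+|j|)^{d+3},\qquad
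\|v\|_{C^1}+\|v\|_{H^2}\le C(1+N)^{d+3}\omega,\qquad
\omega\le2Me^{-\ell^2N^2/4}.
\end{equation}
In this subsection $N\to\infty$, and all estimates are uniform in $b,b'$. We write $O(N^{-\infty})$ for a quantity that is $O(N^{-r})$ for every $r$.

Let $H$ be either $-2L_0$ or $-2L_0^\dagger$, and let $P=e^{-hH/2}$. These operators are in general not normal, so we need a substitute for spectral projections.

\begin{lemma}\label{lem:cut}
For each level $a>0$ there are operators $\chi=\chi_a(H)$ and $\chi'=\chi_a(H')$, commuting with $P$ and $P'$ respectively, with the following properties for fixed $0<a_-<a<a_+$. Statements about $\chi$ alone hold for $\chi'$ as well.
\begin{itemize}
\item[(i)] $\|\chi\|=O(N)$ and $\|\chi'-\chi\|=O(N^C\omega)$.
\item[(ii)] $\chi=PG$ for an operator $G$ with $\|G\|\le e^{ha^2N^2/2+o(N^2)}$, and
\[
\|(1-\chi)P\|+\omega^{-1}\|(1-\chi')P'-(1-\chi)P\|\le e^{-ha^2N^2/2+o(N^2)}.
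\]
\item[(iii)] $\|(1-\chi)\Pi_{a_-N}\|+\|(1-\Pi_{a_+N})\chi\|=O(N^{-\infty})$.
\item[(iv)] If $|j|\le a_-N$ and $|j+k|\ge a_+N$, then
\[
\big((\chi'-\chi)e_j\big)[j+k]=-\frac{((H'-H)e_j)[j+k]}{|j+k|^2-|j|^2}+O(\omega/N^2).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $H=-\Delta+V$, where $V$ has order one, and put $R_0(z)=(z+\Delta)^{-1}$. For $\zeta\in\CC$ and $l\in\Z^d$,
\[
\big|\zeta^2-|l|^2\big|\ge|\operatorname{Im}\zeta|\max(|\zeta|,|l|).
\]
Fix $\rho$ so large that $\|VR_0(\zeta^2)\|\le\frac14$ whenever $|\operatorname{Im}\zeta|\ge\rho/2$. For such $z=\zeta^2$,
\begin{equation}\label{eq:neu}
(z-H)^{-1}=\sum_{r\ge0}R_0(VR_0)^r,\qquad\|(z-H)^{-1}\|\le C/|\zeta|.
\end{equation}
Let $\Gamma$ be the positively oriented boundary of the parabolic region $\{\zeta^2:|\operatorname{Im}\zeta|\le\rho\}$. For an even entire function $f$ that decays rapidly in the strip $|\operatorname{Im}\zeta|\le\rho$, put
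\[
f(H)=\frac1{2\pi\ii}\int_\Gamma f(\sqrt z)(z-H)^{-1}dz .
\]
This is the usual holomorphic functional calculus. It is multiplicative and sends $e^{-h\zeta^2/2}$ to $P$. By \eqref{eq:neu} and the resolvent identity,
\[
\|f(H)\|+\|v\|_{C^1}^{-1}\|f(H')-f(H)\|\le C\int_\R|f(t+\ii\rho)|\,dt .
\]
Take $\chi_a$ from Lemma \ref{lem:scalar}. Applying the last bound to $\chi_a$, $e^{h\zeta^2/2}\chi_a$ and $e^{-h\zeta^2/2}(1-\chi_a)$ gives (i) and (ii).

For (iii) and (iv), fix $a_-<a_1<a<a_2<a_+$ and a small $\eta>0$. In each resolvent, replace the drift by its projection on $\Tr_{\sqrt N}$, and stop the series \eqref{eq:neu} at $r\le\eta\sqrt N$. In (iv), do this after writing
\[
(z-H')^{-1}-(z-H)^{-1}=(z-H')^{-1}(H'-H)(z-H)^{-1},
\]
and leave the middle factor unchanged. The errors are $O(N^{-\infty})$ in (iii) and $O(N^{-\infty}\omega)$ in (iv). Each truncated series shifts frequencies by at most $\eta N$.

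Cut the parabolic region along $\operatorname{Re}\zeta=a_1N$ and $\operatorname{Re}\zeta=a_2N$ into an inner, a middle and an outer part. All frequencies that occur below have modulus at most $(a_-+\eta)N$ or at least $(a_+-\eta)N$. So the bounds on $R_0$ remain valid on the cuts, and there are no poles in the middle part. The boundary of the outer part contributes a negligible error, since $|\chi_a|\le e^{-|\zeta|^3}$ there. On the boundary of the inner part we may replace $\chi_a$ by $1$, again by Lemma \ref{lem:scalar}.

The terms $(1-\Pi_{a_+N})R_0(VR_0)^r$ have no poles in the inner part, so their integrals vanish. The terms $R_0(VR_0)^r\Pi_{a_-N}$ are rational in $z$, have all their poles in the inner part, and are $O(|z|^{-r-1})$ at infinity. They contribute $\Pi_{a_-N}$ for $r=0$ and zero otherwise. This proves (iii).

In (iv), move the inner contour to the circle $|z|=a^2N^2$. There each factor $R_0$ is $O(N^{-2})$ on the frequencies that occur. The term with no factor $V$ or $V'$ gives the stated main term by residues. Consider a term with $r\ge1$ such factors, shifting the frequency by $l_1,\dots,l_r$. The $i$th factor contributes at most $CN(|b[l_i]|+|b'[l_i]|)$. By \eqref{eq:peak}, $H'-H$ contributes at most $CN\omega\prod_i(1+|l_i|)^{d+3}$. After summation over the shifts and integration, the terms of order $r$ total at most $(C\omega/N)(C/N)^r$. Summing over $r\ge1$ proves (iv).
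\end{proof}

We next describe what the observations reveal. Let $X_i=X(ih)\bmod2\pi$, $i\in\Z$, be stationary. A trigonometric polynomial $\Phi=\sum_{\mathbf j}\phi_{\mathbf j}\prod_{i=0}^me_{j_i}(x_i)$ has {\em depth} $m$ and {\em cost}
\[
\sum_{\mathbf j}|\phi_{\mathbf j}|\exp\Big(\frac{\tau^2}2\sum_i|j_i|^2\Big).
\]
It defines a {\em future pair} $(\beta,\beta')$ and a {\em past pair} $(\alpha,\alpha')$ by
\[
\beta(x)=\EE_b[\Phi(X_0,\dots,X_m)|X_0=x],\qquad
\alpha(x)=\mu(x)\,\EE_b[\Phi(X_0,\dots,X_{-m})|X_0=x],
\]
with the same $\Phi$ used under $b'$. A pair is {\em strict} if $\Phi$ does not involve $x_0$.

Take $H=-2L_0$ for future pairs and $H=-2L_0^\dagger$ for past pairs. In either case, if $(z,z')$ is a pair, then $(Pz,P'z')$ is a strict pair with the same cost and one more unit of depth. Multiplying a strict pair by $e_j$ multiplies its cost by $e^{\tau^2|j|^2/2}$.

Suppose that a past pair and a future pair have depths summing to at most $m$, and that one of them is strict. By the Markov property, $\la\alpha,\beta\ra$ is the mean of the product of the two polynomials, and these involve disjoint times. Dividing each monomial by the characteristic function of the noise expresses it as the mean of a bounded function of the observations. Hence
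\begin{equation}\label{eq:pair}
|\la\alpha',\beta'\ra-\la\alpha,\beta\ra|\le2\,d_m(b,b')\,\mathrm{cost}(\alpha)\,\mathrm{cost}(\beta).
\end{equation}

\begin{definition}
Property $\mathcal P(a,g)$ holds if, both for the past and for the future, there is a linear map $f\mapsto(Jf,J'f)$ from $\Tr_{aN}$ to pairs such that, for $\|f\|\le1$,
\[
\mathrm{cost}\le e^{gN^2/2+o(N^2)},\qquad\|Jf-f\|=O(N^{-\infty}),\qquad\|J'f-Jf\|=O(N^C\omega).
\]
We write $\mathcal P^\circ(a,g)$ if the pairs are strict.
\end{definition}

Since $\dim\Tr_{aN}=O(N^d)$, it suffices to construct the pairs for the functions $f=e_l$.

\begin{lemma}\label{lem:prep}
Let $0<a<a^*$ and $Fa^2<g<p/2$. There is $m$, independent of $N$, such that $d_{2m}(b,b')\le\omega e^{-pN^2/2}$ implies $\mathcal P^\circ(a,g)$ with depth at most $m$. Moreover, for a cutoff $\chi$ at a level in $(a,a^*)$ and for $\|f\|\le1$,
\begin{equation}\label{eq:prep}
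(1-\Pi_{a^*N})(J'f-Jf)=(1-\Pi_{a^*N})(\chi'-\chi)f+O(N^{-\infty}\omega).
\end{equation}
\end{lemma}

\begin{proof}
In Steps 1--3, $a$ and $g$ are arbitrary positive numbers.

{\em Step 1: $\mathcal P(a,\tau^2\bar a^2)$ holds for $\bar a>a$.} For the future take $\Phi=f$, and for the past take $\Phi=\Pi_{\bar aN}(f/\mu)$. The estimates follow from the smoothness of $1/\mu$ and from $\|\mu'-\mu\|\le C\|v\|_{C^1}$.

{\em Step 2: $\mathcal P^\circ(a,g)$ implies $\mathcal P(\bar a,g+\tau^2t^2)$ if $t>0$ and $\bar a<a+t$.} For large $N$, each $e_l$ with $|l|\le\bar aN$ is a product $e_je_{l-j}$ with $|j|\le tN$ and $|l-j|\le aN$.

{\em Step 3: if $a<\bar a$ and $g+h\bar a^2<p/2$, then $\mathcal P(\bar a,g)$ implies $\mathcal P^\circ(a,g+h\bar a^2)$.} Let $J,J'$ be given by $\mathcal P(\bar a,g)$, and put $\Pi=\Pi_{\bar aN}$. Fix $a<a_1<a_2<\bar a$, write $\chi_{a_1}(H)=PG$, and let $\chi=\chi_{a_2}(H)$. By Lemma \ref{lem:cut}(i) and (iii), the operator $J\Pi\chi+1-\chi$ differs from the identity by $O(N^{-\infty})$. For a unit vector $f\in\Tr_{aN}$, we can therefore solve
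\[
J\Pi\chi y+(1-\chi)y=Gf,\qquad \|y\|\le e^{ha_1^2N^2/2+o(N^2)}.
\]
Put $z=PJ\Pi\chi y$ and $z'=P'J'\Pi\chi y$. This is a strict pair with the required cost. Since $a_1<a_2$, Lemma \ref{lem:cut}(ii) and (iii) give
\[
z=\chi_{a_1}(H)f-(1-\chi)Py=f+O(N^{-\infty}).
\]
For the same reason,
\[
(1-\chi')z'-(1-\chi)z=\big[(1-\chi')P'-(1-\chi)P\big]J\Pi\chi y+(1-\chi')P'(J'-J)\Pi\chi y=O(N^{-\infty}\omega).
\]
The left side equals $(1-\chi')(z'-z)-(\chi'-\chi)z$. Applying $1-\Pi$, we obtain
\begin{equation}\label{eq:hi}
(1-\Pi)(z'-z)=(1-\Pi)(\chi'-\chi)f+O(N^{-\infty})(\omega+\|z'-z\|).
\end{equation}

The low frequencies of $z'-z$ are controlled by the data. Given a unit vector $f_1\in\Tr_{\bar aN}$, let $(z_1,z_1')$ be its pair in the opposite time direction. By \eqref{eq:pair} and the inequality $2g+h\bar a^2<p$, we have $|\la z',z_1'\ra-\la z,z_1\ra|\le\omega$ for large $N$. Consequently,
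\[
|\la z'-z,z_1'\ra|\le\omega+|\la z,z_1'-z_1\ra|=O(N^C\omega).
\]
By the last bound in \eqref{eq:peak}, $z_1'=f_1+O(N^{-\infty})$. Taking the supremum over $f_1$ gives
\[
\|\Pi(z'-z)\|\le O(N^C\omega)+O(N^{-\infty})\|z'-z\|.
\]
Together with \eqref{eq:hi}, this yields $\|z'-z\|=O(N^C\omega)$, as required. It also turns \eqref{eq:hi} into \eqref{eq:prep} for any $a^*\ge\bar a$.

{\em Step 4: iteration.} Return to the given $a$ and $g$, and put $a_i=a(\tau^2/(F+\tau^2))^i$ for $0\le i<m$. Apply Step 1 at a radius slightly above $a_{m-1}$, and then Step 3 to reach $\mathcal P^\circ$ at radius $a_{m-1}$. Alternate Steps 2 and 3 to reach the radii $a_{m-2},\dots,a_0=a$. Up to an arbitrarily small margin, the final exponent is
\[
(\tau^2+h)a_{m-1}^2+\sum_{i=0}^{m-2}\big[ha_i^2+\tau^2(a_i-a_{i+1})^2\big]=Fa^2+(\tau^2+h-F)a_{m-1}^2,
\]
by \eqref{eq:ric}. For large $m$ this is less than $g$. The intermediate exponents are smaller, so every use of Step 3 is allowed.
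\end{proof}

\begin{proposition}\label{prop:high}
For each $\eta>0$ there are $m$ and $N_0$ such that $N\ge N_0$ implies
$\omega\le e^{(p+\eta)N^2/2}d_{2m}(b,b')$.
\end{proposition}

\begin{proof}
Put $s=p/F$. By \eqref{eq:two}, $2Fs^2+\tau^2(1-2s)^2=p$. Choose $\gamma>0$ so small that $a=s+\gamma$, $a^*=s+2\gamma$ and $g=F(a^*)^2$ satisfy
\[
a^*<1-s,\qquad g<p/2,\qquad 2g+\tau^2(1-2s)^2<p+\eta .
\]
Take $m$ from Lemma \ref{lem:prep}, and suppose that the assertion fails for arbitrarily large $N$. Then that lemma applies.

There is a real vector $k^\perp$ orthogonal to $k$ such that $|k^\perp|\le\gamma N$ and $|v[k]\cdot(k+2k^\perp)|\ge c\gamma N\omega$. Indeed, either $k^\perp=0$ works, or $\gamma N$ times a member of an orthonormal basis of the orthogonal complement does. Let $k_\pm$ be lattice points nearest to $-sk\pm k^\perp$, and put $j=-(k+k_++k_-)$. For large $N$,
\begin{gather*}
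|k_\pm|\le aN,\qquad|k_\pm+k|>a^*N,\qquad|j|=(1-2s)N+O(1),\\
|k_\pm+k|^2-|k_\pm|^2=(1-2s)N^2+O(N).
\end{gather*}
Let $(\alpha,\alpha')$ be the strict past pair of $e_{k_+}$, and $(\beta,\beta')$ the strict future pair of $e_{k_-}$. By \eqref{eq:pair} and the choice of $\gamma$,
\[
D:=\la\alpha',e_j\beta'\ra-\la\alpha,e_j\beta\ra=O(N^{-\infty}\omega).
\]
On the other hand, $\beta'=e_{k_-}+O(N^{-\infty})$ and $\alpha=e_{k_+}+O(N^{-\infty})$, so
\[
D=(\alpha'-\alpha)[k_++k]+(\beta'-\beta)[k_-+k]+O(N^{-\infty}\omega).
\]
We evaluate these coefficients by \eqref{eq:prep} and Lemma \ref{lem:cut}(iv). For the past $H'-H=2\dv(v\,\cdot)$, and for the future $H'-H=-2v\cdot\nabla$. The result is
\[
D=-\frac{2\ii\,v[k]\cdot(k+2k^\perp)}{(1-2s)N^2}+O(\omega/N^2).
\]
Thus $|D|\ge c\omega/N$, a contradiction.
\end{proof}

\subsection{The minimax rate}\label{sec:minimax}
\begin{proposition}\label{prop:stab}
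Let $0<\theta_1<\theta$. For all small $\delta$, any two $\delta$-close drifts in $B_M$ satisfy $\|b'-b\|\le C\delta^{\theta_1}$.
\end{proposition}

\begin{proof}
Choose $\eta$ with $\theta_1(p+\eta)/2<(1-\theta_1)\ell^2/4$, and take $N_0$ from Proposition \ref{prop:high}. If $N\ge N_0$, that proposition and \eqref{eq:peak} give
\[
\|v\|\le CN^{d+3}\big(\delta e^{(p+\eta)N^2/2}\big)^{\theta_1}\big(2Me^{-\ell^2N^2/4}\big)^{1-\theta_1}\le C\delta^{\theta_1}.
\]
If $N<N_0$, then $\|v\|_{C^1}+\|v\|_{H^2}\le C\|v\|$ by \eqref{eq:peak}. The component of $(\nabla-\xi)\cdot(\psi_\xi v)$ outside $\Tr_A$ has norm at most $C\|v\|_{H^2}/A$. Lemmas \ref{lem:coer} and \ref{lem:low} now give
$\|v\|\le C\delta e^{CA\sqrt{\ln(1/\delta)}}+C\|v\|/A$.
Take $A$ to be a large constant.
\end{proof}

The lower bound has to account for the whole record, and not only for windows of fixed length.

\begin{proposition}\label{prop:lower}
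For all $M,\eta>0$ there are $b_+,b_-\in B_M$, depending on $n$, such that $\|b_+-b_-\|=n^{-(1+\eta)\theta/2+o(1)}$ and the total variation distance between the corresponding laws of $\mathbf Y$ tends to zero.
\end{proposition}

\begin{proof}
Take an eigenvector of $\Sigma$ with eigenvalue $\tau^2$ and squared length $(1+\eta)\ln n/(\ell^2/2+p)$. Let $k$ be a lattice point nearest to it. Put $N=|k|$, $u=k/N$, $\gamma=Me^{-\ell^2N^2/4}$ and
\[
b_\pm(x)=\pm\gamma u\sin(k\cdot x).
\]
These drifts lie in $B_M$ and have the stated separation.

The component of $X$ orthogonal to $u$ is a Brownian motion independent of $u\cdot X$. Also $\Sigma\ge\tau_k^2uu^\top$, where $\tau_k^2=1/(u^\top\Sigma^{-1}u)\to\tau^2$. So the data can be simulated from observations of $u\cdot X$ with noise variance $\tau_k^2$. We may thus assume that $d=1$ and $b_\pm=\pm\gamma\sin Nx$. We suppress the $o(1)$ changes in $\tau$, $F$ and $p$, which the factor $1+\eta$ absorbs.

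{\em Step 1: one window.} Let $m=\lceil N^3\rceil$. On $[0,mh]$, the density of the path with respect to Brownian motion is
\[
Z_\pm=\exp\Big(\mp\frac\gamma N\big[\cos NX(t)\big]_{t=0}^{mh}-\frac12\int_0^{mh}\big(\gamma^2\sin^2NX\pm\gamma N\cos NX\big)dt\Big).
\]
In particular $Z_\pm=1+o(1)$ uniformly over paths. Give $X(0)$ Lebesgue measure as its initial law, and let $q_\pm$ and $q_0$ be the densities of $(Y_0,\dots,Y_m)$ under $b_\pm$ and $0$. Then $q_\pm(y)=q_0(y)\EE_0[Z_\pm|y]$.

Expanding the exponential writes $Z_+-1$ as an integral of terms $\exp(\ii N\sum_r\nu_rX(t_r))$, with $\nu_r\in\Z$, against a complex measure of total variation at most $C\gamma Nm$. We obtain $Z_-$ by translating $X$ by $\pi/N$. Hence only terms with $\sum_r\nu_r\ne0$ survive in $Z_+-Z_-$. We claim that for these terms
\begin{equation}\label{eq:var}
\operatorname{Var}_0\Big(\sum_r\nu_rX(t_r)\,\Big|\,y\Big)\ge p.
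\end{equation}

Under the flat initial law, $X$ is conditionally Gaussian, and this variance is the least mean squared error of a predictor $\sum_iw_iY_i$ with $\sum_iw_i=\sum_r\nu_r$. Put $S_i=w_0+\dots+w_i$, $S_{-1}=0$ and $x_i=\operatorname{dist}(S_i,\Z)$, so that $x_{-1}=x_m=0$. The error of the predictor is
\[
\tau^2\sum_{i=0}^mw_i^2+\sum_{i=0}^{m-1}\int_{ih}^{(i+1)h}\Big(\sum_{t_r\le t}\nu_r-S_i\Big)^2dt\ \ge\ \sum_{i=0}^m(\tau^2w_i^2+hx_i^2).
\]
We always have $|w_i|\ge|x_i-x_{i-1}|$. Since $S_m$ is a nonzero integer, some step $i_0$ meets a half-integer, and there $|w_{i_0}|\ge1-x_{i_0-1}-x_{i_0}\ge0$. Telescoping \eqref{eq:ric} on each side of that step bounds the sum below by
\[
Fx_{i_0-1}^2+Fx_{i_0}^2+\tau^2(1-x_{i_0-1}-x_{i_0})^2.
\]
Now \eqref{eq:two} gives \eqref{eq:var}. It follows that $|q_+/q_--1|\le C\gamma Nme^{-pN^2/2}$ everywhere. The same bound holds for the window that is one step shorter, and hence for the conditional densities $q_\pm(y_m|y_0,\dots,y_{m-1})$.

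Let $Q_\pm$ be the law under which $Y_1,\dots,Y_m$ have their true distribution, and each later observation is drawn from this conditional density given its $m$ predecessors. The chain rule for relative entropy gives
\[
\mathrm{KL}(Q_+\|Q_-)\le2\gamma^2mh+Cn(\gamma Nm)^2e^{-pN^2}\longrightarrow0.
\]

{\em Step 2: forgetting.} It remains to compare $Q_\pm$ with the true law. Fix a sign and write $X_i=X(ih)$. The transition density $\pi(x,x')$ is a Gaussian density of variance $h$ times the mean of the one-step Girsanov density over a Brownian bridge. The logarithm of the second factor, and its derivatives up to order two, are $O(\gamma N^3)=o(1)$.

Given $X_l=x$ and $Y_{l+1},\dots,Y_{i-1}$, the density of $X_{l+1}$ is proportional to
$\pi(x,x')e^{-(Y_{l+1}-x')^2/2\tau^2}B(x')$,
where $B$ is the likelihood of the later observations. The integrand defining $B$ becomes jointly log-concave after multiplication by $e^{-o(1)x'^2}$, because the noise factors absorb the $o(1)$ perturbations in the other variables. Pr\'ekopa's theorem gives $(\ln B)''\le o(1)$. The conditional density is therefore strongly log-concave with parameter $1/h+1/\tau^2-o(1)$.

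For a Lipschitz function $\phi$, the $x$-derivative of its conditional mean is the covariance of $\phi$ with $\partial_x\ln\pi$. By the Brascamp--Lieb variance inequality \cite{BL}, this is at most
\[
\frac{1/h+o(1)}{1/h+1/\tau^2-o(1)}\operatorname{Lip}(\phi)\le e^{-c}\operatorname{Lip}(\phi)
\]
in modulus. Iterate, starting from $\phi(x)=\PP(Y_i\in E|X_{i-1}=x)$, whose Lipschitz constant is bounded uniformly in $E$. We find that the law of $Y_i$ given $X_{i-m}=x$ and $Y_{i-m+1},\dots,Y_{i-1}$ is $Ce^{-cm}$-Lipschitz in $x$ for total variation.

The true predictive law of $Y_i$ and the one used by $Q_\pm$ are both mixtures of these laws over $x$. Averaged over the data, the mean of $|x-Y_{i-m}|$ under the first mixing measure is at most $\tau$. Under the second it is at most $C\tau$, by comparison with the case $b=0$ through $Z_\pm=1+o(1)$. Summing over $i$, the true law is within $Cne^{-cm}=o(1)$ of $Q_\pm$. Pinsker's inequality finishes the proof.
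\end{proof}

\begin{theorem}\label{th:minimax}
Let $d\ge1$, let $h,\ell,M>0$, and let $\Sigma$ be positive definite. Define $\theta$ by \eqref{eq:theta} and $\hat b_n$ by \eqref{eq:pml}. For every $\eta>0$,
\[
\lim_{n\to\infty}\ \sup_{b\in B_M}\PP_b\big(\|\hat b_n-b\|>n^{-\theta/2+\eta}\big)=0,
\]
whereas, with the infimum taken over all estimators,
\[
\liminf_{n\to\infty}\ \inf_{\tilde b_n}\ \sup_{b\in B_M}\PP_b\big(\|\tilde b_n-b\|>n^{-\theta/2-\eta}\big)\ge\frac12 .
\]
\end{theorem}

\begin{proof}
For the first assertion we may assume $M\ge1$. It then follows from Propositions \ref{prop:mle} and \ref{prop:stab}, since $\delta_n=n^{-1/2+o(1)}$. The second follows from Proposition \ref{prop:lower} by Le Cam's two-point argument.
\end{proof}

\begin{remark}
The effective noise variance $p$ increases with $h$. It behaves like $\tau\sqrt h/2$ for small $h$ and tends to $\tau^2$ as $h\to\infty$. The minimax exponent thus decreases strictly as the data become sparser, from $1/2$ to the exponent of ordinary deconvolution.
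\end{remark}

\subsection{The rate for almost every drift}\label{sec:generic}
For $U=(v,w):\mathbb T^d\to\CC^d\times\CC$, put
\[
\mathcal S_\xi U=v\cdot(\nabla-\xi)\psi_\xi+w\psi_\xi .
\]
Then $\mathcal S_\xi(v,\dv v)$ is the function estimated in Lemma \ref{lem:low}. We treat $w$ as an independent unknown in order to have $\mathcal S_\xi(fU)=f\,\mathcal S_\xi U$ for every scalar function $f$.

For an integer $K\ge2$, let $I_K=\{k\in\Z^d:2\le|k_i|\le K\text{ for all }i\}$. Put $z_r=\ii r/2-1$ for $r\in\Z$, and $z_l=(z_{l_1},\dots,z_{l_d})$ for $l\in\Z^d$. Let
\[
Q(\xi)=\prod_{i=1}^d\ \prod_{1\le|r|\le K}(\xi_i-z_r).
\]
For a function $\phi$ on $[0,1]^d$, let $\mathcal I\phi$ be the polynomial of degree at most $2K+1$ in each variable that interpolates $Q\phi$ on the grid of mesh $1/(2K+1)$. For $l\in I_K$, let
$\mathcal J(l)=\{0\}\cup\{-\operatorname{sgn}(l_i)\mathsf u_i:1\le i\le d\}$.

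Define a square matrix $\mathcal A_K(b)$, acting on the coefficients of $U=\sum_{k\in I_K}(v_k,w_k)e_{-k}$, by
\[
(\mathcal A_K(b)U)_{l,j}=\mathcal I\big\{\xi\mapsto(\mathcal S_\xi U)[j]\big\}(z_{l+j}),\qquad l\in I_K,\ j\in\mathcal J(l).
\]
It is holomorphic in $b\in\mathcal U$, since
\begin{equation}\label{eq:S}
(\mathcal S_\xi U)[j]=\sum_{k\in I_K}\psi_\xi[k+j]\,\big\{(\ii(k+j)-\xi)\cdot v_k+w_k\big\}.
\end{equation}
Lagrange's interpolation formula gives, on $\mathcal U$,
\begin{equation}\label{eq:Anorm}
\|\mathcal A_K(b)U\|\le e^{CK\ln K}\sup_{\xi\in[0,1]^d,\ |j|\le1}|(\mathcal S_\xi U)[j]|\le e^{C'K\ln K}\|U\|.
\end{equation}

\begin{definition}
A drift $b\in\Hs$ is {\em regular} if $|\det\mathcal A_K(b)|\ge\exp(-K^{d+1}\ln^3K)$ for all sufficiently large powers of two $K$.
\end{definition}

Regularity does not depend on $h$ or $\Sigma$. Let $\mathbf 1=(1,\dots,1)$ and $\mathbf c(x)=(\cos x_1,\dots,\cos x_d)$.

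\begin{lemma}\label{lem:reg}
For every $b_*\in\Hs$, the drift $t_0b_*+t_1\mathbf 1+t_2\mathbf c$ is regular for Lebesgue-almost every $(t_0,t_1,t_2)\in\R^3$.
\end{lemma}

\begin{proof}
We first expand the determinant at $b=\mathbf 1+t\mathbf c$ as $t\to0$. Here $\psi_\xi$ is a product of one-dimensional eigenfunctions. In one dimension, $\Lambda_\xi=\xi^2/2+\xi+O(t)$, and the eigenvalue equation reads
\[
\big(\ii r(z_r-\xi)+O(t)\big)\psi_\xi[r]=\tfrac t2(\ii r-\xi)\big(\psi_\xi[r-1]+\psi_\xi[r+1]\big).
\]
Induction on the power of $t$ gives, in $d$ dimensions,
\[
\psi_\xi[k]=t^{|k|_1}\phi_k(\xi)+O(t^{|k|_1+1}),\qquad
\phi_k(\xi)=\prod_{i=1}^d\prod_r\frac{\ii r-\xi_i}{2\ii r(z_r-\xi_i)}.
\]
The inner product runs over the integers $r$ that have the sign of $k_i$ and satisfy $1\le|r|\le|k_i|$.

Divide the entries in row $(l,j)$ and column block $k$ by $t^{|k|_1-|j|_1}$. This divides the determinant by $t^\nu$, where $0\le\nu\le CK^{d+1}$. By \eqref{eq:S}, the rescaled entries converge as $t\to0$. Their limit is zero unless $|k+j|_1=|k|_1-|j|_1$. In that case the interpolation is exact, and the limit is the value at $\xi=z_{l+j}$ of the polynomial row vector
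\[
(Q\phi_{k+j})(\xi)\,\big(\ii(k+j)-\xi,\ 1\big).
\]
This value vanishes unless $k$ and $l$ lie in the same orthant and $|k_i|\ge|l_i|$ for all $i$. So the limit matrix is block triangular.

In the diagonal block $k=l$, row $j$ is the scalar $(Q\phi_{l+j})(z_{l+j})$ times the vector $(\ii(l+j)/2+\mathbf 1,\,1)$. These $d+1$ vectors have a determinant of modulus $2^{-d}$. Each scalar is a product of $O(K)$ factors of modulus at least $1/(2K)$, because $|\ii r-z_{r'}|\ge1$ always and $|z_r-z_{r'}|\ge\frac12$ for $r\ne r'$. The coefficient of $t^\nu$ in the determinant therefore has modulus at least $e^{-CK^{d+1}\ln K}$. Cauchy's estimate gives, for each small fixed $\rho>0$,
\begin{equation}\label{eq:special}
\max_{|t|=\rho}|\det\mathcal A_K(\mathbf 1+t\mathbf c)|\ge e^{-CK^{d+1}\ln K}.
\end{equation}

Fix $I=[-T,T]$ with $T>1$. Take $M$ so large that the drifts with parameters in $I^3$ lie in $B_M$, and take a complex rectangle $\Omega\supset I$ so thin that those with parameters in $\Omega^3$ lie in $\mathcal U$. By \eqref{eq:Anorm}, for a suitable $C$ the function
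\[
u_K=\ln|\det\mathcal A_K(t_0b_*+t_1\mathbf 1+t_2\mathbf c)|-CK^{d+1}\ln K
\]
is nonpositive on $\Omega^3$. It is subharmonic in each variable. Apply Lemma \ref{lem:sub} in $t_2$ at $(t_0,t_1)=(0,1)$, using \eqref{eq:special}. Then apply it in $t_1$ with $E=\{1\}$, and in $t_0$ with $E=\{0\}$. This gives $\int_{I^3}|u_K|\le CK^{d+1}\ln K$.

By Markov's inequality, the set of parameters in $I^3$ at which the determinant bound fails has measure $O(\ln^{-2}K)$. This is summable over powers of two, so the Borel--Cantelli lemma applies.
\end{proof}

\begin{proposition}\label{prop:gen}
Let $b\in B_M$ be regular. For all small $\delta$, every $b'\in B_M$ that is $\delta$-close to $b$ satisfies
\[
\|b'-b\|\le\delta\exp\big(C(\ln(1/\delta))^{1-1/(2d+6)}\big).
\]
\end{proposition}

\begin{proof}
Choose a power of two $K$ of order $\sqrt{\ln(1/\delta)}$, large enough that $\|(1-\Pi_{K/2})v\|_{C^1}\le\delta$ for all $v\in B_{2M}$. Put $A=K^{1-1/(d+3)}$. We must show that $\|v\|\le\delta e^{C_1AK}$ for a large constant $C_1$. Suppose not, and let $U=\Pi_{K/2}(v,\dv v)$. Then $\|U\|\ge\|v\|/2$ and $\|v\|_{C^1}\le K^C\|U\|$. Lemma \ref{lem:low}, applied at $2A$, gives
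\[
\|\Pi_{2A}\mathcal S_\xi U\|\le e^{-cA^2}\|U\|,\qquad\xi\in[0,1]^d.
\]
Since $\mathcal S_\xi(fU)=f\mathcal S_\xi U$, it follows that
\begin{equation}\label{eq:many}
|(\mathcal S_\xi(fU))[j]|\le e^{-cA^2}\|f\|\,\|U\|,\qquad f\in\Tr_A,\ |j|\le1.
\end{equation}

The Mahler measure $\mathfrak m(f)=\exp\int\ln|f|$ is multiplicative, and it satisfies $e^{-CK}\|f\|\le\mathfrak m(f)\le\|f\|$ on $\Tr_K$ \cite{Mah}. Applying this to each component of $U$ gives $\|f\|\|U\|\le e^{CK}\|fU\|$.

The space $\{fU:f\in\Tr_A\}$ has dimension at least $cA^d$, and its frequencies have modulus at most $K$. Requiring the Fourier support to lie in $I_K=-I_K$ imposes $O(K^{d-1})=o(A^d)$ linear conditions. On the remaining subspace, \eqref{eq:Anorm} and \eqref{eq:many} show that $\mathcal A_K(b)$ has norm at most $e^{CK\ln K-cA^2}\le e^{-cA^2/2}$.

Hence at least $cA^d$ singular values of $\mathcal A_K(b)$ are this small, while all of them are at most $e^{CK\ln K}$. Therefore
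\[
\ln|\det\mathcal A_K(b)|\le CK^{d+1}\ln K-cA^{d+2}.
\]
Since $A^{d+2}=K^{d+1+1/(d+3)}$, this contradicts regularity for large $K$.
\end{proof}

\begin{theorem}\label{th:generic}
Let $b_*\in\Hs$ be arbitrary. For Lebesgue-almost every $(t_0,t_1,t_2)\in\R^3$, the drift $b=t_0b_*+t_1\mathbf 1+t_2\mathbf c$ has the following property. For every gap $h>0$ and every positive definite $\Sigma$, there is a constant $C$ such that, $\PP_b$-almost surely for all large $n$,
\[
\|\hat b_n-b\|\le\sqrt{\lambda_n/n}\,\exp\big(C(\ln n)^{1-1/(2d+6)}\big)=n^{-1/2+o(1)}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:reg} we may assume that $b$ is regular. Combine Propositions \ref{prop:mle} and \ref{prop:gen} with the Borel--Cantelli lemma.
\end{proof}

\begin{remark}
The drifts covered by Theorem \ref{th:generic} are dense in $\Hs$, and they have full measure under Gaussian priors with a random scale. Indeed, let $Z$ be a centred Gaussian element of $\Hs$ whose Cameron--Martin space contains $\mathbf 1$ and $\mathbf c$, and let $S$ be an independent real random variable with a density. Write $Z=b_*+G_1\mathbf 1+G_2\mathbf c$, where $(G_1,G_2)$ is a nondegenerate Gaussian vector independent of $b_*$. Then $(S,SG_1,SG_2)$ has a density, so $SZ$ is almost surely regular. Student-$t$ process priors are of this form.

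The conclusion holds drift by drift, and Theorem \ref{th:minimax} shows that it cannot hold uniformly over a ball. We do not have an explicit description of the exceptional drifts.
\end{remark}

\appendix
\section{Appendix}
\subsection{Auxiliary Results}

\begin{lemma}\label{lem:scalar}
Fix $a,\rho>0$. For $N^2\in\mathbb N$, define the even entire function
\[
\chi_a(\zeta)=1-(1-e^{-u})^{N^2},\qquad u=\big(\zeta/(aN)\big)^{2\lceil\sqrt N\rceil}.
\]
For large $N$ it is bounded on $|\operatorname{Im}\zeta|\le\rho$, uniformly in $N$. For fixed $a_1<a<a_2$ and large $N$, it satisfies in this strip
\[
|1-\chi_a(\zeta)|\le e^{-cN^{5/2}}\ \text{ if }|\operatorname{Re}\zeta|\le a_1N,\qquad
|\chi_a(\zeta)|\le e^{-|\zeta|^3}\ \text{ if }|\operatorname{Re}\zeta|\ge a_2N.
\]
\end{lemma}

\begin{proof}
If $|\operatorname{Re}\zeta|\le a_1N$, then $|1-e^{-u}|\le2|u|\le e^{-c\sqrt N}$, which gives the first estimate. In the rest of the strip, $|\arg u|\le C/\sqrt N$. If $|\operatorname{Im}u|\le\pi/3$ there, then $|1-e^{-u}|\le1$. Otherwise $\operatorname{Re}u\ge c\sqrt N$, and $|1-e^{-u}|\le1+e^{-c\sqrt N}$. This proves boundedness. If $|\operatorname{Re}\zeta|\ge a_2N$, then $\operatorname{Re}u\ge|u|/2\ge2|\zeta|^3$ and $|\chi_a|\le CN^2e^{-\operatorname{Re}u}$, which gives the second estimate.
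\end{proof}

The next lemma is a standard fact of potential theory.

\begin{lemma}\label{lem:sub}
Let $\Omega\subset\CC$ be an open rectangle containing a compact real interval $I$ and a nonempty compact set $E$. There is $C$ such that every subharmonic function $u\le0$ on $\Omega$ satisfies $\int_I|u|\le C\inf_E|u|$.
\end{lemma}

\begin{proof}
We may assume $u\not\equiv-\infty$. By the Riesz decomposition, $-u$ is the sum of a nonnegative harmonic function and the Green potential of a positive measure. Harnack's inequality handles the harmonic part. It remains to show that the Green function satisfies $\int_IG(x,w)\,dx\le CG(z,w)$ for all $z\in E$ and $w\in\Omega$.

Take an open rectangle $\Omega_1\supset I\cup E$ with closure in $\Omega$. For $w\in\Omega_1$, the left side is bounded above and $G(z,w)$ is bounded below. For $w\notin\Omega_1$, apply Harnack's inequality to $G(\cdot,w)$ on $\Omega_1$.
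\end{proof}

\end{document}
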